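# SUPPORTS OF SUBLINEAR OPERATORS AND THE METRIZABILITY OF COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**0.** Németh [13] carried the Bishop–Phelps–Ekeland principle over to ordered regular Banach spaces and applied it to directional derivatives, with convex operators as the main example. For real convex functions this principle produces subgradients. For operators the situation is different, since even a continuous sublinear operator may have no subgradient anywhere. One can exclude this by restricting the range, and regularity is then enough (Fel'dman [5], Borwein [1]). One can also restrict the domain: by Michael's selection theorem [12], a continuous sublinear operator from a separable Banach space to a space $C(Q)$ has a linear minorant (Linke [8]).

We prove that the last theorem holds on no non-separable Banach space, not even approximately. On every such space there is a 1-Lipschitz sublinear operator into some $C(Q)$ which remains nowhere subdifferentiable after every perturbation with Lipschitz constant less than 1. Behind this lies a metrization theorem: *a compact convex set in a locally convex space is metrizable if and only if a point can be chosen continuously in each of its triangles.* We obtain it with a sharp error bound. We also show that, for closed normal cones in Banach spaces not containing $\ell_\infty$, the condition of regularity on the range cannot be weakened.

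**1. Terminology and results.** Vector spaces are real, and locally convex spaces and compact spaces are Hausdorff. Let $Y$ be a Banach space ordered by a closed proper cone $K$. As in [13], $K$ is *regular* if monotone order bounded sequences converge. It is *normal* if $0\le u\le v$ implies $\|u\|\le c\|v\|$ with a fixed $c$. For a compact space $Q$, the space $C(Q)$ has its usual norm and order, and $\mathbf 1$ is its unit function.

An operator $P:X\to Y$ is *sublinear* if it is positively homogeneous and subadditive. A *support* of $P$ is a linear operator $T\le P$. A linear $T$ is a *subgradient* of an operator $F$ at $v$ if $T(x-v)\le F(x)-F(v)$ for all $x$. Thus an operator without affine minorants has no subgradient at any point.

PROPOSITION 1. *Let $X$ be a Banach space.*

(i) *$X$ is separable if and only if, for every compact space $Q$, every continuous sublinear operator from $X$ to $C(Q)$ has a support.*

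(ii) *If $X$ is not separable, there exist a compact space $Q$ and a 1-Lipschitz sublinear operator $P:X\to C(Q)$ such that no operator $F:X\to C(Q)$ satisfying*

$$\|F(x)-P(x)\|\le\rho\|x\|+c\qquad(x\in X)\tag{1}$$

*for some $0\le\rho<1$ and some $c$ has an affine minorant.*

The "only if" part of (i) is Linke's theorem. The bound on $\rho$ cannot be improved, because $P(x)+\|x\|\mathbf 1\ge0$ for every 1-Lipschitz sublinear $P$.

From now on $V$ is a nonempty compact convex set in a locally convex space $E$. We write $\exp V$ for the compact space of its nonempty closed subsets with the Vietoris topology. The sets with at most $n$ points form the closed subspace $\exp_nV$.

PROPOSITION 2. *Suppose that $V$ is not metrizable. Let $n\ge2$ and $\rho\ge0$, and let $s:\exp_nV\to E$ be a continuous map such that*

$$s(A)\in\operatorname{conv}A+\frac\rho2\,(V-V)\qquad(A\in\exp_nV).\tag{2}$$

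*Then*

$$\rho\ge1-\frac2n .$$

*For the cubes $V=[-1,1]^\Gamma$ the value $\rho=1-2/n$ is attained.*

In a segment one can always choose the midpoint. The next statement shows that, in a non-metrizable set, central symmetry is the only reason for which sets of a given shape admit a continuous choice.

PROPOSITION 3. *Let $D$ be a nonempty compact convex set in a locally convex space, and let $\mathcal A\subset\exp V$ consist of the images of $D$ under continuous affine maps into $V$. There is a continuous $s:\mathcal A\to V$ with $s(A)\in A$ for all $A$ if and only if $V$ is metrizable or $D$ has a centre of symmetry.*

When $D$ is a triangle, this is the metrization theorem stated above. Degenerate triangles are included.

PROPOSITION 4. *Let $Y$ be a Banach space with no subspace isomorphic to $\ell_\infty$ (for instance, a separable one), ordered by a closed normal cone $K$. Then $K$ is regular if and only if every continuous sublinear operator from a Banach space to $Y$ has a continuous support.*

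Counterexamples to the selection theorem for particular non-metrizable ranges go back to Corson and Lindenstrauss [4]. Mägerl [11] showed that a compact convex set is metrizable if the selection theorem holds for all *lower semicontinuous* convex-valued maps into it. That does not give Proposition 1, because sublinear operators into $C(Q)$ correspond to the smaller class of *continuous* set-valued maps. Sublinear operators without supports, on non-separable spaces of special kinds such as reflexive ones, are due to Linke; see [9]. Conditions on the range which follow from the subdifferentiability of all convex operators were studied in [2] and [14]. Proposition 4 asks only for one support of each sublinear operator.

The first three propositions rest on one lemma, with which we begin.

**2. A lemma on continuous operations.** For $f\in E^*$ put $|f|_V=\max_V|f|$. The lemma says that a continuous operation on a non-metrizable $V$ acts almost coordinatewise on some discrete cube which spans almost the full width of $V$.

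LEMMA. *Suppose that $V$ is not metrizable. Let $\mu:V^m\to E$ be continuous, $n\ge1$ and $\varepsilon>0$. Then there are points $a_\sigma\in V$, $\sigma\in\{-1,1\}^n$, and functionals $f_1,\dots,f_n\in E^*$ such that*

(i) $|f_1+\dots+f_n|_V\le1+\varepsilon$;

(ii) $|f_k(a_\sigma)-\sigma_k/n|\le\varepsilon$ *for all $k$ and $\sigma$*;

(iii) *for each $k$, if $\sigma^j_k=\tau^j_k$ for $j=1,\dots,m$, then*

$$\bigl|f_k\bigl(\mu(a_{\sigma^1},\dots,a_{\sigma^m})-\mu(a_{\tau^1},\dots,a_{\tau^m})\bigr)\bigr|\le\varepsilon .$$

The proof borrows three devices from Banach space theory. They are the spreading models of Brunel and Sucheston [3], the approximate eigenvectors familiar from proofs of Krivine's theorem [7], and the maximization of a product which underlies Lozanovskii's factorization [10].

*Proof.* Put $\delta=\min(\varepsilon,1)/(5n)$, fix an integer $M\ge16/\delta^2$, and put $\eta=\delta/(16M)$.

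*Step 1. Functionals with a common modulus of continuity.* The space $E^*$ is not separable for the seminorm $|\cdot|_V$. Otherwise countably many functionals would separate the points of $V$, and $V$ would be metrizable. By Riesz's lemma and transfinite induction, the unit ball of this seminorm contains an uncountable set whose elements have mutual distances at least $1/2$.

Let $x$ belong to this set. The topology of $V$ is its weak topology, and $x\circ\mu$ is uniformly continuous on $V^m$. Hence there are an integer $R$ and functionals $x^1=x,x^2,\dots,x^R$ in the unit ball, possibly with repetitions, such that for $a,a'\in V^m$

$$\max_{r,j}|x^r(a_j-a'_j)|\le1/R\quad\Longrightarrow\quad|x(\mu(a)-\mu(a'))|\le\eta.\tag{3}$$

The same $R$ serves for infinitely many distinct elements $x_1,x_2,\dots$ of our set. Define $\pi_i:V\to[-1,1]^R$ by $\pi_ia=(x_i^1(a),\dots,x_i^R(a))$.

*Step 2. Passage to a limit.* For $i_1<\dots<i_L$ consider the compact convex set

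$$\{(\pi_{i_1}a,\dots,\pi_{i_L}a):a\in V\}\subset[-1,1]^{RL}.\tag{4}$$

The nonempty closed subsets of a finite-dimensional cube form a compact space in the Hausdorff metric. By Ramsey's theorem and a diagonal argument, we may therefore pass to a subsequence of $(x_i)$ so that, for each $L$, the sets (4) converge as $i_1\to\infty$ to a compact convex set $\Omega_L$.

We regard the elements of $\Omega_L$ as words $w=(w_1,\dots,w_L)$ with letters in $\mathbb R^R$. Coordinate projections commute with Hausdorff limits, so

$$\text{deleting the letters in any } L-L' \text{ fixed places maps }\Omega_L\text{ onto }\Omega_{L'}.\tag{5}$$

For a real sequence $p=(p_l)_{l\ge1}$ vanishing beyond $L$, put

$$\langle w,p\rangle=\sum_lp_lw_l^1,\qquad h(p)=\max_{w\in\Omega_L}\langle w,p\rangle,\qquad\|p\|=\max(h(p),h(-p)).$$

Here $w_l^1$ is the first coordinate of $w_l$. By (5), $h(p)$ and $\|p\|$ do not depend on $L$, and they do not change when zeros are inserted into $p$. Moreover $\|p\|=\lim|\sum p_lx_{i_l}|_V$, so that $\|(1,-1,0,\dots)\|\ge1/2$. It follows that

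$$\tfrac14\max_l|p_l|\le\|p\|\le\sum_l|p_l|.\tag{6}$$

For the first inequality, insert a zero once just before and once just after $p_l$, and subtract the two sequences.

*Step 3. A sequence whose sign is almost reversed by the shift.* Let $S$ be the right shift. We find $b$, vanishing beyond $2M$, such that

$$\|b\|=1,\qquad\|b+Sb\|\le\delta,\qquad\sum_l|b_l|\le4M.\tag{7}$$

Let $p_l=(-1)^l(1-|l-M|/M)$ for $l\le2M$, and $p_l=0$ afterwards. Put $q=p+Sp$, which also vanishes beyond $2M$. The sums of the absolute values of the terms of $p$, $q$ and $q+Sq$ are $M$, $2$ and $4/M$ respectively. By (6), $\|p\|\ge1/4$.

If $\|q\|\le\delta\|p\|$, take $b=p/\|p\|$. Otherwise $\|q\|>\delta/4$, and therefore $\|q+Sq\|\le4/M\le\delta\|q\|$. In this case $b=q/\|q\|$ satisfies (7), since $8/\delta\le4M$.

*Step 4. Balancing $n$ copies of $b$.* Divide the first $n(2M+1)$ places into $n$ consecutive blocks of equal length. Let $b_k^+$ be the copy of $b$ in the first $2M$ places of the $k$-th block, and $b_k^-$ the copy in its last $2M$ places. Then

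$$\|b_k^++b_k^-\|\le\delta,\qquad\|b_k^+-b_k^-\|\ge2-\delta\ge1.$$

For $t\in\mathbb R^n$ the numbers

$$\nu(t)=h\Bigl(\sum_kt_kb_k^{\sigma_k}\Bigr),\qquad N(t)=\Bigl\|\sum_kt_kb_k^{\sigma_k}\Bigr\|$$

do not depend on the signs $\sigma_k$, since a change of signs only moves zeros. Changing one sign and subtracting gives $|t_k|\le2N(t)$. Changing all signs gives $\nu(-t)\le\nu(t)+n\delta\max|t_k|$. As $n\delta\le1/4$, we obtain

$$N(t)\le\nu(t)+n\delta\max_k|t_k|,\qquad\max_k|t_k|\le4\nu(t).\tag{8}$$

Thus $\{\nu\le1\}$ is a compact convex neighbourhood of $0$. Fix a point $t$ which maximizes the product $t_1\cdots t_n$ on the nonnegative part of this set. Then $0<t_k\le4$ and $N(t)\le1+4n\delta$.

If $\nu(u)\le1$, the right derivative of $\sum\log(t_k+\theta(u_k-t_k))$ at $\theta=0$ is nonpositive, that is, $\sum u_k/t_k\le n$. By homogeneity,

$$\sum_k\frac{u_k}{nt_k}\le\nu(u)\qquad(u\in\mathbb R^n).$$

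Now $\nu$ is the support function of the compact convex set $\{(\langle w,b_k^+\rangle)_{k}:w\in\Omega_{n(2M+1)}\}$. This set therefore contains the point $(1/(nt_k))_k$. So there is a word $w\in\Omega_{n(2M+1)}$ with

$$t_k\langle w,b_k^+\rangle=\frac1n,\qquad\Bigl|t_k\langle w,b_k^-\rangle+\frac1n\Bigr|\le4\delta\qquad(k=1,\dots,n).\tag{9}$$

*Step 5. The cube.* Given $\sigma$, delete from the $k$-th block of $w$ its last letter if $\sigma_k=1$, and its first letter if $\sigma_k=-1$. By (5), the resulting word $w_\sigma$ belongs to $\Omega_{2nM}$. It consists of $n$ blocks of length $2M$, and *its $k$-th block depends only on $\sigma_k$.*

Let $c_k=(c_{k,l})_l$ be the copy of $t_kb$ in the $k$-th of these shorter blocks. Then

$$\langle w_\sigma,c_k\rangle=t_k\langle w,b_k^{\sigma_k}\rangle,\qquad\Bigl\|\sum_kc_k\Bigr\|\le1+4n\delta,\qquad\sum_l|c_{k,l}|\le16M.\tag{10}$$

Take $i_1<\dots<i_{2nM}$ and put $f_k=\sum_lc_{k,l}x_{i_l}$. If $i_1$ is large enough, then $|\sum f_k|_V\le1+(4n+1)\delta$, which gives (i). For large $i_1$ there are also points $a_\sigma\in V$ such that $(\pi_{i_l}a_\sigma)_l$ differs from $w_\sigma$ by at most $\min(\eta,1/(2R))$ in every coordinate. By (9) and (10),

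$$|f_k(a_\sigma)-\sigma_k/n|\le4\delta+16M\eta=5\delta,$$

which gives (ii).

Finally, suppose that $\sigma_k=\tau_k$ and that $l$ lies in the $k$-th block. Then $\pi_{i_l}a_\sigma$ and $\pi_{i_l}a_\tau$ differ by at most $1/R$ in every coordinate. In the situation of (iii) we can therefore apply (3) to every $x_{i_l}$ occurring in $f_k$. This bounds the expression in (iii) by $16M\eta=\delta$. Q.E.D.

**3. The proofs of Propositions 2 and 3.** In this section $e=(1,\dots,1)$, and $\sigma^j$ is the sign vector whose only negative term is the $j$-th. When the lemma is applied, we write $f=f_1+\dots+f_n$.

*Proposition 2.* Apply the lemma to $\mu(a_1,\dots,a_n)=s(\{a_1,\dots,a_n\})$, and put

$$A=\{a_{\sigma^1},\dots,a_{\sigma^n}\},\qquad B=\{a_{-\sigma^1},\dots,a_{-\sigma^n}\},\qquad G=\{a_e,a_{-e}\}.$$

Fix $k$. Replacing each index $\sigma$ by $\sigma_ke$ preserves the $k$-th signs, and it turns both $A$ and $B$ into $G$. By (iii), both $f_k(s(A))$ and $f_k(s(B))$ are within $\varepsilon$ of $f_k(s(G))$. Summing over $k$, we get

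$$f(s(A)-s(B))\le2n\varepsilon.\tag{11}$$

By (ii), $f\ge1-2/n-n\varepsilon$ on $A$ and $f\le-(1-2/n)+n\varepsilon$ on $B$. By (i), $|f|\le1+\varepsilon$ on $\frac12(V-V)$. Hence (2) and (11) give

$$2(1-2/n)-2n\varepsilon-2\rho(1+\varepsilon)\le2n\varepsilon .$$

Letting $\varepsilon\to0$, we obtain $\rho\ge1-2/n$.

For $V=[-1,1]^\Gamma\subset\mathbb R^\Gamma$, let each coordinate of $s(A)$ be the midpoint of the least value $\alpha$ and the greatest value $\beta$ of that coordinate on $A$. This map is continuous. List $A$ as $a_1,\dots,a_n$, with repetitions if necessary. The same coordinate of $\frac1n\sum a_j$ lies between $\alpha+(\beta-\alpha)/n$ and $\beta-(\beta-\alpha)/n$. It thus differs from $(\alpha+\beta)/2$ by at most $1-2/n$, and (2) holds with $\rho=1-2/n$. Q.E.D.

*Proposition 3.* The sufficiency is standard. If $V$ is metrizable, a suitably scaled sequence of functionals embeds it affinely and homeomorphically into $\ell_2$. The point of least norm is then a continuous choice on all nonempty closed convex subsets of $V$. If $D$ is centrally symmetric, so is each $A\in\mathcal A$. Its centre depends continuously on $A$, because any $g\in E^*$ takes there the value $\frac12(\max_Ag+\min_Ag)$.

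Suppose now that $V$ is not metrizable, that $D$ has no centre of symmetry, and that $s$ exists. Call a continuous affine function $\varphi$ on $D$ *normalized* if $\varphi(D)=[-1,1]$. If all normalized functions vanished at a point $d\in D$, then $D$ and $2d-D$ would have the same support function, and $d$ would be a centre. By compactness, some finite family of normalized functions has no common zero.

By separation in finite dimensions, a linear combination of this family is strictly positive on $D$. Its coefficients can be taken rational, and hence integral. Changing signs and repeating functions, we get normalized $\varphi_1,\dots,\varphi_n$ and $\kappa>0$ such that $\sum\varphi_j\ge\kappa$ on $D$.

For $u_j,v_j\in V$, let $\mu(u_1,v_1,\dots,u_n,v_n)$ be the value of $s$ at the image of the map

$$d\mapsto\frac1{2n}\sum_{j=1}^n\bigl[(1+\varphi_j(d))u_j+(1-\varphi_j(d))v_j\bigr]\qquad(d\in D).\tag{12}$$

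This image belongs to $\mathcal A$ and depends continuously on the $u_j$ and $v_j$. So the lemma applies to $\mu$, with $m=2n$. Let $A$ be the image of (12) for $u_j=a_e$, $v_j=a_{\sigma^j}$. Let $B$ be its image for $u_j=a_{\sigma^j}$, $v_j=a_e$.

Fix $k$, and replace $a_{\sigma^j}$ by $a_e$ for all $j\ne k$. This preserves the $k$-th signs. Since $\varphi_k(D)=[-1,1]$, it turns $A$ and $B$ into the same segment. Thus (11) holds again.

On the other hand, $s(A)\in A$ and $s(B)\in B$. Hence, for some $d,d'\in D$,

$$s(A)-s(B)=\frac1{2n}\sum_j(\varphi_j(d)+\varphi_j(d'))(a_e-a_{\sigma^j}).$$

By (ii), $f(a_e-a_{\sigma^j})$ is within $2n\varepsilon$ of $2/n$. Therefore $f(s(A)-s(B))\ge2\kappa/n^2-2n\varepsilon$. This contradicts (11) when $\varepsilon<\kappa/(2n^3)$. Q.E.D.

**4. The proof of Proposition 1.** Let $E$ be $X^*$ with the weak\* topology, and let $V$ be the dual unit ball. Then $\frac12(V-V)=V$, and $V$ is metrizable exactly when $X$ is separable.

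(ii). Put $Q=\exp V$ and

$$P(x)(A)=\max_{a\in A}a(x)\qquad(x\in X,\ A\in Q).\tag{13}$$

This is a 1-Lipschitz sublinear operator into $C(Q)$. Suppose that $F$ satisfies (1), and that $Tx+y\le F(x)$ for all $x$, where $T$ is linear and $y\in C(Q)$. Replace $x$ by $\lambda x$, divide by $\lambda$, and let $\lambda\to\infty$. We get

$$(Tx)(A)\le\max_{a\in A}a(x)+\rho\|x\|.\tag{14}$$

Define $s(A)(x)=(Tx)(A)$. By (14), $s(A)\in X^*$. The map $s$ is weak\* continuous, because each $Tx$ is a continuous function on $Q$. For finite $A$, the right side of (14) is the support function of the weak\* compact convex set $\operatorname{conv}A+\rho V$, so $s(A)$ belongs to this set. Proposition 2 now gives $\rho\ge1-2/n$ for every $n$, contrary to $\rho<1$.

(i). The "if" part follows from (ii) with $F=P$. We recall the argument for the converse. Let $X$ be separable and let $P:X\to C(Q)$ be continuous and sublinear. We may assume that $\|P(x)\|\le\|x\|$. By the Hahn–Banach theorem, the set

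$$A_q=\{a\in V:a(x)\le P(x)(q)\text{ for all }x\}$$

has the support function $P(\cdot)(q)$. On the compact space of nonempty closed convex subsets of $V$, the functions (13) are continuous and separate points, so they generate its topology. Hence $q\mapsto A_q$ is continuous. If $s$ is the continuous choice constructed in section 3 for metrizable $V$, then $(Tx)(q)=s(A_q)(x)$ defines a support of $P$. Q.E.D.

**5. The proof of Proposition 4.** Let $K$ be regular; here we follow [5] and [1]. Decreasing order bounded nets converge in $Y$, as shown in section 2 of [13]. A sublinear operator below $P$ is bounded from below by $-P(-x)$. Zorn's lemma therefore gives a minimal sublinear $P_0\le P$.

For each $z$, the directional derivative $P_0'(z;\cdot)$ exists, is sublinear and lies below $P_0$. It thus equals $P_0$, and $P_0(-z)=P_0'(z;-z)=-P_0(z)$. So $P_0$ is linear. It is continuous, because $-P(-x)\le P_0(x)\le P(x)$ and $K$ is normal.

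Suppose now that $K$ is not regular. Taking differences along a subsequence of a divergent monotone order bounded sequence, we get $d_n,u\in K$ with

$$\inf_n\|d_n\|>0,\qquad d_1+\dots+d_n\le u\quad\text{for all }n.$$

By normality the $d_n$ are bounded in norm. Let $I$ be a set of cardinality greater than that of $Y$. Let $X_0$ consist of the finitely supported families $z=(x_i,c_i)_{i\in I}$ with $x_i\in\ell_\infty$ and $c_i\in\mathbb R$, normed by $\sum(\|x_i\|+|c_i|)$. Put $p(x)=\sup_nx(n)$ and

$$q(z)=\sum_ip(x_i)+\max_ic_i^+,\qquad q_n(z)=\sup\sum_i\bigl[(1-\theta_i)x_i(n)+\theta_ip(x_i)+\tau_ic_i\bigr].$$

The supremum is taken over all $\tau_i\ge0$ with $\sum\tau_i\le1$ and all $0\le\theta_i\le\min(1,2^n\tau_i)$. These functionals are sublinear, and $q_n(z)\le q(z)\le\|z\|$.

Let $z$ have $N$ nonzero terms, and let $2^n\ge N$. Take $\theta_i=1$ and $\tau_i=2^{-n}$ at these terms. If the greatest $c_i$ is positive, add the remaining mass $1-N2^{-n}$ to the corresponding $\tau_i$. This choice shows that $q(z)-q_n(z)\le(N+1)2^{-n}\|z\|$. We can therefore define

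$$P(z)=q(z)u-\sum_{n=1}^\infty(q(z)-q_n(z))d_n=\lim_{r\to\infty}\Bigl[\sum_{n\le r}q_n(z)d_n+q(z)\Bigl(u-\sum_{n\le r}d_n\Bigr)\Bigr].$$

The second expression shows that $P$ is sublinear and that $P(z)\le\|z\|u$. By normality $P$ is Lipschitz, so it extends to a continuous sublinear operator on the completion of $X_0$.

Assume that $P$ has a continuous support $T$. Let $w_i$ be the value of $T$ at the family whose only nonzero entry is $c_i=1$. When all the $x_i$ vanish, $P(z)=(\max c_i^+)u$. Hence $w_i\ge0$, and every finite sum of the $w_i$ over distinct indices is at most $u$. By the choice of $I$, some value $w$ occurs infinitely often among the $w_i$. Then $0\le w\le u/N$ for all $N$, and so $w=0$.

Fix $i$ with $w_i=0$. For $x\in\ell_\infty$, let $Ux$ be the value of $T$ at the family whose only nonzero entry is $x_i=x$. Let $e_n$ be the $n$-th unit vector, and let $z$ have only the entries $x_i=-e_n$ and $c_i=-2^n$. Then $q(z)=0$ and $q_n(z)=-1$, whence

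$$-Ue_n=Tz\le P(z)\le-d_n .$$

By normality, $\inf\|Ue_n\|>0$. By Rosenthal's theorem [15], a bounded linear operator from $\ell_\infty$ to a Banach space with this property is an isomorphism on $\ell_\infty(J)$ for some infinite $J\subset\mathbb N$. This contradicts the hypothesis on $Y$. Q.E.D.

**6. Consequences and comments.** We can now identify the quasi-complete spaces in which the selection theorem holds for continuous maps with compact domains and compact convex values.

COROLLARY. *For a quasi-complete locally convex space $E$ the following are equivalent:*

(i) *every compact subset of $E$ is metrizable;*

(ii) *every Vietoris continuous map from a compact space to the nonempty compact convex subsets of $E$ has a continuous selection;*

(iii) *the same holds for maps whose values are convex hulls of at most three points.*

*Proof.* Compact subsets of $E$ have compact closed convex hulls. The union of the values of a map as in (ii) is compact, so under (i) it lies in a metrizable compact convex set. The choice of section 3 then gives a selection. Clearly (ii) implies (iii). If (i) fails, then $E$ contains a non-metrizable compact convex set $V$. By Proposition 2, the continuous map $A\mapsto\operatorname{conv}A$ on $\exp_3V$ has no continuous selection. Q.E.D.

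The operator (13) already has no support when $Q$ is replaced by $\exp_3V$. Each of its scalar components is then a maximum of three linear functionals, and the conclusion of Proposition 1 (ii) persists for $\rho<1/3$. For $\exp_nV$ it persists for $\rho<1-2/n$, and the spaces $X=\ell_1(\Gamma)$ show that this range cannot be enlarged in general. We do not claim that $1-2/n$ is the least possible error for each individual non-metrizable $V$.

The basic perturbation in [13] is $\varepsilon\|x-v\|k$, with $k$ in the positive cone. For $\varepsilon\|k\|<1$ it satisfies (1). Consequently, on a non-separable domain, no variational principle with small perturbations of this form can produce subgradients for all ranges $C(Q)$.

Finally, the exclusion of $\ell_\infty$ in Proposition 4 cannot be dropped. The usual cone of $\ell_\infty$ is not regular, but supports of operators into this space can be chosen coordinate by coordinate.
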